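\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{teo}{Theorem}[section]
\newtheorem{coro}[teo]{Corollary}
\newtheorem{lema}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[teo]{Example}
\newtheorem{rem}[teo]{Remark}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\SL}{\mathrm{Sl}(n,\HH)}
\newcommand{\sll}{\mathfrak{sl}(n,\HH)}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{The Cost of Generic Controllability on $\SL$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:} For $A,B\in\sll$, let $\rho(A,B)$ be the infimum of the numbers $R$ such that $\dot g=Ag+uBg$ is controllable on $\SL$ with $|u|\le R$. Rodrigues, San Martin and Santana proved that controllability with unrestricted controls is generic. We show that, for each $n\ge2$, the pairs in the unit ball with $\rho(A,B)>R$ have volume of exact order $1/\log R$. The reason is a piece of a resonance hypersurface near which $\rho$, and also the energy of the controls, grows exponentially in the inverse of the distance. We give an explicit upper bound for the exponent of $\rho$. It is attained when $A$ is generic and dominated by its two corner entries, and $B$ is diagonal with purely imaginary middle entries.

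\medskip
\textbf{MSC 2020.} 93B05, 22E46, 22F30.

\section{Introduction and main results}

Consider the invariant control system
\begin{equation}\label{sys}
\dot g=Ag+uBg,\qquad A,B\in\sll,\quad n\ge2,
\end{equation}
on the group $\SL$. For $R>0$, let $S_R$ be the semigroup generated by the matrices $e^{t(A+uB)}$ with $t\ge0$ and $|u|\le R$. The \emph{critical amplitude} of the system is
\[
\rho(A,B)=\inf\{R>0:S_R=\SL\}\in[0,\infty].
\]
Rodrigues, San Martin and Santana \cite{RSS} proved that (\ref{sys}) is controllable with $u\in\RR$ for an open dense set of pairs. By Sussmann's theorem on normal accessibility \cite{Su}, finitely many control values then suffice, so $\rho$ is finite on that set. This paper determines how far their theorem can be made quantitative.

Our main result, Theorem \ref{teovol}, is that
\begin{equation}\label{main}
\frac{c}{\log R}\le\vol\{(A,B):\|A\|,\|B\|\le1,\ \rho(A,B)>R\}\le\frac{C}{\log R}
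\end{equation}
for all $R\ge2$, where $c,C>0$ depend only on $n$. Thus, to control all but a small fraction $\varepsilon$ of the systems, an amplitude exponential in $1/\varepsilon$ is both necessary and sufficient. For a random pair, $\rho$ is almost surely finite, but even $\log^+\rho$ has infinite mean.

The obstruction sits next to one of the hypotheses of \cite[Theorem 4.1]{RSS}. There $B=\diag\{a_r+ib_r\}$, with $a_1$ the largest and $a_n$ the smallest real part, and $b_1/b_n$ is assumed irrational. What matters for the lower bound is the difference $\delta=b_1-b_n$. Put $a=a_1-a_n$, and let $\varphi\in(-\pi,\pi)$ be the argument of the product of the complex parts of $A_{1n}$ and $A_{n1}$. For generic $A$ and $b_n>0$, Corollary \ref{corsharp} gives
\begin{equation}\label{sharp}
\log\rho(A,B)\le\frac{a(\pi-\varphi)}{2\delta}+O\Big(\log\frac1\delta\Big)\qquad(\delta\downarrow0).
\end{equation}
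It also gives equality, up to the error term, if the other entries of $A$ are small and $a_2=\dots=a_{n-1}=0$. The last condition is empty when $n=2$. The underlying lower bound, Theorem \ref{teolower}, is explicit, holds on an open set of pairs, and also bounds $\int u^2dt$, however much time is allowed. Example \ref{exa} is a pair of $2\times2$ matrices with entries of modulus less than $2$ that satisfies all the hypotheses of \cite[Theorem 4.1]{RSS} and has $\rho>10^{927}$.

The sufficient conditions of Jurdjevic and Kupka \cite{JK}, El Assoudi, Gauthier and Kupka \cite{EGK}, Dos Santos and San Martin \cite{DS}, and \cite{RSS} are all obtained by letting $u\to\pm\infty$, and give no estimate of $\rho$. For restricted controls, Ayala and San Martin \cite{AS} found an exact criterion on $\mathrm{Sl}(2,\RR)$. We know of no earlier estimate of the type (\ref{main}) or (\ref{sharp}). Our upper bound uses two ideas from this literature: isolating the corner entries of $A$ by conjugation with $e^{tB}$, as in \cite{JK}, and the noncontractible spheres of \cite{DS,RSS}. The lower bound starts from the classical obstruction given by an invariant quadratic cone. We twist such a cone along the orbits of $B$, and stop twisting where the drift becomes stronger than the control.

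The paper is organized as follows. Section 2 fixes notation. Section 3 shows that an approximation to one fixed path forces a semigroup to be the whole group. Section 4 deduces the upper bound for $\rho$, and Section 5 proves the lower bound. Section 6 combines them to obtain (\ref{main}).

\section{Background}

Matrices act on the left of the right vector space $\HH^n$, with standard basis $e_1,\dots,e_n$. We write $\|\cdot\|$ for the operator norm and $E_{rs}$ for the matrix units. A quaternion $z$ is decomposed as $z=z_1+z_2$ with $z_1\in\CC$ and $z_2\in\CC j$, so that $z_2e^{it}=e^{-it}z_2$. The letter $C$ denotes positive constants that depend only on $n$.

As an operator on $\CC^{2n}$, a quaternionic matrix $g$ has $n$ conjugate pairs of eigenvalues. Their moduli $m_1(g)\ge\dots\ge m_n(g)$ are continuous in $g$. Every $g$ is conjugate to a triangular matrix with complex diagonal, and it is diagonalizable if no two of these diagonal entries are equal or complex conjugate (see Zhang \cite{Z}).

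The pair $(A,B)$ satisfies the \emph{rank condition} if it generates $\sll$. This holds outside a proper algebraic set of pairs (Kuranishi \cite{K}). It implies that $1$ lies in the closure of $\inte S_R$ for every $R>0$ (Jurdjevic and Sussmann \cite{JS}). Note that $\rho$ is invariant under simultaneous conjugation, and that $\rho(cA,B)=c\rho(A,B)$ for $c>0$.

In Sections 4 and 5 we take
\begin{equation}\label{formB}
B=\diag\{a_1+ib_1,\dots,a_n+ib_n\},\qquad a_1>a_r\ (r>1),\quad a_r>a_n\ (r<n),
\end{equation}
and use the notation
\[
a=a_1-a_n,\qquad\delta=b_1-b_n,\qquad\beta=b_1+b_n,\qquad p=A_{1n},\qquad q=A_{n1}.
\]

Let $\mathrm{Gr}_d$ be the Grassmannian of $d$-dimensional subspaces of $\HH^n$. We need the following consequence of the work of San Martin and Tonelli \cite{ST}, stated in \cite[Theorem 2.1]{RSS}.

\begin{teo}\label{teoflag}
If $S$ is a proper subsemigroup of $\SL$ with nonempty interior, then for some $d\in\{1,\dots,n-1\}$ there is a closed $S$-invariant set $C_d\subset\mathrm{Gr}_d$ that has nonempty interior and is contractible in $\mathrm{Gr}_d$.
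\end{teo}

Given subspaces $V_{d-1}\subset V_{d+1}$ of the indicated dimensions, the points of $\mathrm{Gr}_d$ between them form a $4$-sphere. This sphere generates $\pi_4(\mathrm{Gr}_d)\approx\mathbb Z$ \cite[Section 3]{RSS}, so it is not contained in $C_d$.

\section{A stable criterion for transitivity}

The criterion of \cite{RSS} asks that $S$ contain a copy of $\mathrm{Sl}(2,\HH)$ associated with a root. To work with bounded controls we need a criterion that tolerates errors of a definite size. Put
\[
h(s)=\diag\{-s,1,\dots,1,s^{-1}\},\qquad 1/2\le s\le2.
\]

\begin{teo}\label{teopath}
Let $S\subset\SL$ be a subsemigroup with $1$ in the closure of $\inte S$. Suppose that there is a continuous path $g:[1/2,2]\to S$ with $\|g(s)-h(s)\|<1/5$ for all $s$. Then $S=\SL$.
\end{teo}

The proof uses a known property of the flag type (compare \cite{ST}), which we derive from Theorem \ref{teoflag} for completeness.

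\begin{lema}\label{lemgap}
Let $S$ and $d$ be as in Theorem \ref{teoflag}. Then $m_d(g)>m_{d+1}(g)$ for all $g\in\inte S$.
\end{lema}

\begin{proof}
Suppose that $m_d(g)=m_{d+1}(g)$ for some $g\in\inte S$. By perturbing the diagonal of a triangular form of $g$, we may assume that this is the only coincidence among the moduli, that the arguments of the diagonal entries are rational multiples of $\pi$, and that $g$ is diagonalizable. A power $h\in\inte S$ of $g$ is then diagonal in some basis $f_1,\dots,f_n$, with real entries
\[
h_1>\dots>h_d=h_{d+1}>\dots>h_n>0.
\]
Let $\Sigma$ be the sphere of subspaces between $\langle f_1,\dots,f_{d-1}\rangle$ and $\langle f_1,\dots,f_{d+1}\rangle$. It is fixed pointwise by $h$. If $W$ is complementary to $\langle f_{d+1},\dots,f_n\rangle$, then $h^lW$ converges to a point of $\Sigma$. Such $W$ are dense, so $C_d$ meets $\Sigma$.

The group $L\approx\mathrm{Sp}(2)$ acting on $\langle f_d,f_{d+1}\rangle$ commutes with $h$ and is transitive on $\Sigma$. We have $hU\subset S$ for a neighborhood $U$ of $1$ in $L$. As $L$ is compact and connected, $U^l=L$ for some $l$, whence $h^lL\subset S$. Therefore $\Sigma\subset C_d$, which is impossible.
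\end{proof}

\begin{proof}[Proof of Theorem \ref{teopath}]
Assume that $S$ is proper, and take $d$ as above. After multiplying the path by an element of $\inte S$ close to $1$, we may suppose that it lies in $\inte S$.

Since $h(s)$ is Hermitian, every matrix on the segment from $h(s)$ to $g(s)$ has its eigenvalues within $1/5$ of $\{-s,1,s^{-1}\}$. Hence $g(s)$ has exactly one pair of eigenvalues with negative real part, and their modulus $m(s)$ is continuous in $s$. For $s=2$ it exceeds $9/5$, while the other moduli are less than $6/5$. For $s=1/2$ it is less than $7/10$, while the others exceed $4/5$. So the closed sets
\[
\{s:m(s)\ge m_d(g(s))\},\qquad\{s:m(s)\le m_{d+1}(g(s))\}
\]
are both nonempty. They cover $[1/2,2]$, and by Lemma \ref{lemgap} they are disjoint. This contradicts connectedness.
\end{proof}

\section{Application to bounded controls}

Let $B$ be as in (\ref{formB}). Let $\gamma\in(0,a]$ be the least of the numbers $a_1-a_r$ $(r>1)$ and $a_r-a_n$ $(r<n)$, and put
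\[
\mu=\min\{|p_1|,|p_2|,|q_1|,|q_2|\}.
\]
The inequality $\mu>0$ is hypothesis H3 of \cite{RSS}.

\begin{teo}\label{teoupper}
There is a constant $K=K(n)$ with the following property. Suppose that $(A,B)$ satisfies the rank condition, that $b_1,b_n>0$, that $\delta\ne0$ and that $\mu>0$. Put
\[
N=\frac{2\|A\|}{\mu\,|\sin(\pi\delta/\beta)|}\ge2 .
\]
If $T\ge\pi/\beta+(K/\gamma)\log N$ and $e^{2i\delta T}p_1q_1$ is a negative real number, then
\[
\rho(A,B)\le\frac{\|A\|}{a}\,N^Ke^{a(T+\pi/\beta)}.
\]
\end{teo}

For the proof we normalize $\|A\|=1$. Since $N\ge2$, constant factors can be absorbed in $N^C$. Define $X_+(z)=1+zE_{1n}$ and $X_-(z)=1+zE_{n1}$ for $z\in\HH$, and
\begin{align*}
p(t)&=e^{itb_1}pe^{-itb_n}=e^{i\delta t}p_1+e^{i\beta t}p_2,\\
q(t)&=e^{-itb_n}qe^{itb_1}=e^{i\delta t}q_1+e^{-i\beta t}q_2 .
\end{align*}
We first factor $h(s)$ into matrices $X_+(cp(t))$ and $X_-(cq(t))$, and then approximate each factor in $S_R$.

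\begin{lema}\label{lemfactor}
The matrix $h(s)$ is a product of at most $1080$ factors of the form $X_+(cp(t))$ or $X_-(cq(t))$, with $|t-T|\le\pi/\beta$ and $0\le c\le N^C$. Only the coefficients $c$ depend on $s$, and they do so continuously.
\end{lema}

\begin{proof}
Put $\alpha=\pi\delta/(2\beta)$, so that $0<|\alpha|<\pi/2$. With $y=p(T)$, let
\[
P_l=p\Big(T+\frac{l\pi}{2\beta}\Big)=e^{il\alpha}y_1+i^ly_2,\qquad l=-2,\dots,2.
\]
The vectors $y_1,iy_1,y_2,iy_2$ are orthogonal, have lengths in $[\mu,1]$, and satisfy
\[
y_1=\frac{P_1+P_{-1}}{2\cos\alpha},\quad iy_1=\frac{P_2-P_{-2}}{2\sin2\alpha},\quad y_2=P_0-y_1,\quad iy_2=P_1-e^{i\alpha}y_1.
\]
So each $z\in\HH$ is a real combination of the $P_l$ whose coefficients are linear in $z$ and bounded by $CN|z|$. Moreover,
\[
P_{-2}+2P_{-1}+2P_0+2P_1+P_2=4\cos\alpha\,(1+\cos\alpha)\,y_1 .
\]
Hence $\xi=y_1/|y_1|$ is a combination of the $P_l$ with coefficients in $[1/8,N]$.

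Take $M=CN$ with $C$ large. For $|z|\le2$, the resulting coefficients of $M\xi+z$ are nonnegative. Since $X_+$ is a homomorphism, each of the matrices
\[
X_+(M\xi+z)\quad(|z|\le2),\qquad X_+(c\xi)\quad(0\le c\le M)
\]
is a product of five factors of the required form. By the choice of $T$ we have $e^{i\delta T}q_1/|q_1|=-\xi^{-1}$. The same argument, with $(-i)^l$ in place of $i^l$, therefore applies to $X_-(-M\xi^{-1}+z)$ and $X_-(-c\xi^{-1})$.

Now use the standard elements $w(z)=X_+(z)X_-(-z^{-1})X_+(z)$, which satisfy $w(z)^4=1$. The relations $w(M\xi)^4=1$ and $w(\xi/M)^4=1$ express $X_+(-M\xi)$ and $X_-(M\xi^{-1})$, respectively, as products of eleven of the matrices just obtained. So for $|z|\le2$ both
\[
X_+(z)=X_+(M\xi+z)X_+(-M\xi),\qquad X_-(z)=X_-(-M\xi^{-1}+z)X_-(M\xi^{-1})
\]
are products of $60$ factors, with coefficients continuous in $z$. Finally, the matrix $D(z)=w(z)w(-1)$ equals $\diag\{z,1,\dots,1,z^{-1}\}$. Hence $h(s)=D(si)D(j)D(k)$ is a product of $18$ matrices $X_\pm(z)$ with $|z|\le2$.
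\end{proof}

\begin{lema}\label{lemapprox}
For $t,c\ge0$, the matrices
\[
G_\pm(t,c)=e^{t(\pm B+A/R)}\exp(ce^{-at}A)\,e^{t(\mp B+A/R)}
\]
belong to $S_R$. Put $\varepsilon=e^{-\gamma t}+e^{at}/(aR)$. If $(1+c)^2\varepsilon\le1$, then
\[
\|G_+(t,c)-X_+(cp(t))\|+\|G_-(t,c)-X_-(cq(t))\|\le C(1+c)^3\varepsilon .
\]
\end{lema}

\begin{proof}
The three factors correspond to the controls $\pm R$, $0$ and $\mp R$. We treat $G_+$; the proof for $G_-$ is the same with $-B$ in place of $B$. Let $A(t)=e^{tB}Ae^{-tB}$, so that $\|A(t)\|\le e^{at}$. Then
\[
G_+=U\exp\big(ce^{-at}A(t)\big)V,\qquad U=e^{t(B+A/R)}e^{-tB},\quad V=e^{tB}e^{t(-B+A/R)}.
\]
From $\dot U=UA(t)/R$ and $\dot V=A(t)V/R$ we get $\|U-1\|,\|V-1\|\le e^\varepsilon-1$.

Inspection of the entries gives $e^{-at}A(t)=p(t)E_{1n}+Y$ with $\|Y\|\le ne^{-\gamma t}$. For $0\le\tau\le1$ we have $\|\exp(\tau cp(t)E_{1n})\|\le1+c$. Iterating the variation of constants formula therefore yields
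\[
\|\exp(ce^{-at}A(t))-X_+(cp(t))\|\le(1+c)\big(e^{(1+c)c\|Y\|}-1\big)\le C(1+c)^3\varepsilon .
\]
The three estimates together prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teoupper}]
Let $R=N^Ke^{a(T+\pi/\beta)}/a$. For $|t-T|\le\pi/\beta$ we have $t\ge0$ and $\varepsilon\le2N^{-K}$. Replace each factor in Lemma \ref{lemfactor} by the corresponding $G_\pm(t,c)$. This gives a continuous path $g(s)$ in $S_R$. There are at most $1080$ factors, each of norm at most $N^C$. So for $K$ large Lemma \ref{lemapprox} gives $\|g(s)-h(s)\|\le N^{C-K}$, with $C$ independent of $K$. We fix $K$ so that this is less than $1/5$ and apply Theorem \ref{teopath}.
\end{proof}

\section{Twisted cones and the lower bound}

Let $B$ again be as in (\ref{formB}). For $1<r<n$ put $\sigma_r=(2a_r-a_1-a_n)/a$, and let $\sigma=\max|\sigma_r|$, with $\sigma=0$ if $n=2$. Since $\sum a_r=0$, we have $\sigma=0$ exactly when $a_2=\dots=a_{n-1}=0$. Put also
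\[
\mu_1=\min\{|p_1|,|q_1|\},\qquad\varphi=\arg(p_1q_1),\qquad A^\circ=A-pE_{1n}-qE_{n1}.
\]
We say that $A$ is \emph{dominated by its corners} if
\begin{equation}\label{dom}
\mu_1>0,\qquad|\varphi|<\pi,\qquad16\|A^\circ\|\le\mu_1\cos(\varphi/2).
\end{equation}

\begin{teo}\label{teolower}
Suppose that $A$ satisfies (\ref{dom}), that $\delta>0$, and that
\[
\theta:=\frac{60\|A\|}{\mu_1}\Big(\frac\delta a+\sigma\Big)\le\frac{\pi-|\varphi|}{4}.
\]
Put
\[
\ell=\frac a\delta\Big(\frac{\pi-\varphi}{2}-\theta\Big),\qquad R_0=\frac{\|A\|}{a}\,e^{\ell-1}.
\]
Then every integrable control that steers (\ref{sys}) from $1$ to $g_*=\diag\{i,1,\dots,1,-i\}$, in any finite time, satisfies
\begin{equation}\label{excess}
\int(|u|-R_0)_+\,dt\ge\frac1{2a}.
\end{equation}
In particular, such a control has $\int u^2dt\ge2R_0/a$, and $\rho(A,B)\ge R_0$.
\end{teo}

We begin with two normalizations. Rescaling time and the control leaves the integral in (\ref{excess}) unchanged, so we assume $\|A\|=1$. Conjugation by $\diag\{e^{it},1,\dots,1\}$ fixes $B$ and $g_*$, so we assume that $p_1$ and $q_1$ both have argument $\varphi/2$. Write
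\[
\eta=\delta/a,\qquad\kappa=\eta+\sigma .
\]
As $\mu_1\le1$, the hypothesis on $\theta$ gives $\kappa<1/2$ and $\ell\ge\theta/\eta\ge60$.

Choose a smooth odd function $\chi$ with $0\le\chi'\le1$ that is the identity on $[0,\ell-1]$ and constant on $[\ell,\infty]$. For $v=(x,w_2,\dots,w_{n-1},y)\in\HH^n$ with $(x,y)\ne0$, define
\begin{gather*}
\lambda=\log\frac{|x|}{|y|}\in[-\infty,\infty],\qquad s=\chi(\lambda),\qquad Q=\frac{|x|^2+|y|^2}{2\cosh s},\\
\Phi=\re\big(e^{-i\eta s}x\bar y\big)-\sum_{1<r<n}e^{-\sigma_rs}|w_r|^2,\qquad\psi=\frac{\Phi}{Q}.
\end{gather*}
The functions $s,Q,\Phi,\psi$ are smooth, because $s$ is locally constant near $x=0$ and near $y=0$. The set $\Omega=\{\psi\ge0\}$ is the twisted cone. For a matrix $X$ and a function $F$, we write $XF$ for the derivative of $F$ along the vector field $v\mapsto Xv$. The symbol $\partial_s\Phi$ means the derivative of the displayed expression with $v$ held fixed.

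Since $\psi$ is homogeneous of degree $0$, it suffices to estimate it at points with $\max\{|x|,|y|\}=1$. At such a point put $\tau=|x||y|=e^{-|\lambda|}$ and $\nu=e^{-|s|/4}$. From $|s|\le\min\{|\lambda|,\ell\}$ we obtain
\[
\tau\le e^{-|s|}\le\nu,\qquad Q=\tau\,\frac{\cosh\lambda}{\cosh s}\ge\tau,
\]
where the formula for $Q$ applies when $\tau>0$. If $v\in\Omega$, then $\sum e^{-\sigma_rs}|w_r|^2\le\tau$. Since $\sigma<1/2$, this gives
\begin{equation}\label{basic}
|w|\le\nu,\qquad\sum e^{-2\sigma_rs}|w_r|^2\le\nu^2,\qquad|v|\le\sqrt3,\qquad|\partial_s\Phi|\le\kappa\tau .
\end{equation}
In particular $|w|\le\max\{|x|,|y|\}$ throughout $\Omega$, so $\Omega$ is closed in $\HH^n\setminus\{0\}$.

\begin{lema}\label{lemB}
Suppose that $0\le\psi(v)\le\kappa$. Then $|B\psi|\le2a\kappa$. If also $|\lambda|\le\ell-1$, then $B\psi=0$.
\end{lema}

\begin{proof}
We have $Bs=a\chi'(\lambda)$ and $B|w_r|^2=(a_1+a_n+a\sigma_r)|w_r|^2$, as well as
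\[
B(x\bar y)=(a_1+a_n)x\bar y+b_1\,ix\bar y-b_n\,x\bar y\,i .
\]
Using $\re(zz')=\re(z'z)$ and $\delta=a\eta$, we find
\begin{align*}
B\Phi&=(a_1+a_n)\Phi-a(1-\chi')\,\partial_s\Phi,\\
BQ&=(a_1+a_n)Q+a(\tanh\lambda-\chi'\tanh s)\,Q .
\end{align*}
Hence
\[
B\psi=-a(1-\chi')\frac{\partial_s\Phi}{Q}-a\psi\,(\tanh\lambda-\chi'\tanh s).
\]
Both terms vanish when $|\lambda|\le\ell-1$. In general, the first has modulus at most $a\kappa$ by (\ref{basic}). So does the second, because $\lambda$ and $s$ have the same sign.
\end{proof}

\begin{lema}\label{lemA}
Suppose that $0\le\psi(v)\le\kappa$ and $\max\{|x|,|y|\}=1$. Then $A\psi\ge4\kappa/Q$.
\end{lema}

\begin{proof}
Put $f=\cos(\varphi/2+\eta|s|)$. The angle here lies between $\varphi/2\ge-\pi/2+\theta$ and $\varphi/2+\eta\ell=\pi/2-\theta$. So $f\ge\sin\theta\ge2\theta/\pi$, and
\begin{equation}\label{margin}
\mu_1f/2\ge60\kappa/\pi>19\kappa .
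\end{equation}
We split $A\Phi$ into three contributions.

\emph{The corner entries, with $s$ fixed.} They contribute
\[
\re\big(e^{-i\eta s}(p|y|^2+\bar q|x|^2)\big)=|p_1||y|^2\cos\Big(\frac\varphi2-\eta s\Big)+|q_1||x|^2\cos\Big(\frac\varphi2+\eta s\Big).
\]
The term that contains the larger of $|x|,|y|$ is at least $\mu_1f$. Since $\cos(\varphi/2-\eta|s|)\ge-\eta|s|$, the other is at least $-\eta|s|e^{-2|s|}\ge-\eta$.

\emph{The matrix $A^\circ$, with $s$ fixed.} The coordinate $(A^\circ v)_1$ does not involve $y$, so
\[
|(A^\circ v)_1|\,|y|\le\|A^\circ\|(\tau+|w|)\le2\nu\|A^\circ\|.
\]
The same bound holds for $|x|\,|(A^\circ v)_n|$. By (\ref{basic}) and the Cauchy--Schwarz inequality, the derivative of the sum in $\Phi$ has modulus at most $2\sqrt3\,\nu\|A^\circ\|$. By (\ref{dom}), this whole contribution has modulus at most
\[
8\nu\|A^\circ\|\le\frac{\mu_1}{2}\,\nu\cos\frac\varphi2\le\frac{\mu_1}2\,e^{-|s|/4}(f+\eta|s|)\le\frac{\mu_1f}2+\eta .
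\]

\emph{The variation of $s$.} We have
\begin{equation}\label{As}
\tau|As|\le|(Av)_1|+|(Av)_n|\le\sqrt6 ,
\end{equation}
and so $|\partial_s\Phi|\,|As|\le3\kappa$.

Adding the three contributions and using (\ref{margin}), we get $A\Phi\ge\mu_1f/2-5\kappa\ge14\kappa$.

It remains to bound $AQ$. If $As\ne0$, then $|\lambda|\le\ell$, so $|\lambda|-|s|\le1$ and $Q\le e\tau$. By (\ref{As}),
\[
|AQ|\le|(Av)_1|+|(Av)_n|+Q|As|\le(1+e)\sqrt6<10 .
\]
Therefore $Q\,A\psi=A\Phi-\psi\,AQ\ge4\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teolower}]
Consider a point with $0\le\psi\le\kappa$, normalized as above. If $|\lambda|\le\ell-1$, the two lemmas give $(A+uB)\psi>0$ for every $u$. Otherwise $|s|\ge\ell-1$, so $Q\le2e^{1-\ell}$ and $A\psi\ge2\kappa e^{\ell-1}=2a\kappa R_0$. In both cases
\begin{equation}\label{drop}
(A+uB)\psi\ge-2a\kappa\,(|u|-R_0)_+ .
\end{equation}

Let $g(t)$ be a trajectory from $1$ to $g_*$, and put $v(t)=g(t)(e_1+e_n)$. This curve is absolutely continuous and never vanishes. It has $\psi=1$ at its initial point and $\psi=-1$ at its final point. Let $t_1$ be the supremum of the times $t$ with $v([0,t])\subset\Omega$. Since $\Omega$ is closed in $\HH^n\setminus\{0\}$, we have $v(t_1)\in\Omega$, and then $\psi(v(t_1))=0$. Let $t_0$ be the last time before $t_1$ at which $\psi=\kappa$. On $[t_0,t_1]$ we have $0\le\psi\le\kappa$, and integrating (\ref{drop}) gives (\ref{excess}).

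The energy bound follows from $u^2\ge4R_0(|u|-R_0)_+$. Finally, (\ref{excess}) shows that $g_*\notin S_{R_0}$, so $\rho\ge R_0$.
\end{proof}

The exponents in Theorems \ref{teoupper} and \ref{teolower} match.

\begin{coro}\label{corsharp}
Let $B_0$ be as in (\ref{formB}) with $b_1=b_n>0$, and put $B_\delta=B_0+i\delta E_{11}$. Suppose that $(A,B_0)$ satisfies the rank condition, that $\mu>0$ and that $|\varphi|<\pi$. Then, as $\delta\downarrow0$,
\[
\log\rho(A,B_\delta)\le\frac{a(\pi-\varphi)}{2\delta}+O\Big(\log\frac1\delta\Big).
\]
If in addition $\sigma=0$ and $A$ satisfies (\ref{dom}), then
\[
\log\rho(A,B_\delta)\ge\frac{a(\pi-\varphi)}{2\delta}-O(1).
\]
The implied constants depend on $A$ and $B_0$.
\end{coro}

\begin{proof}
The rank condition is open, and $N=O(1/\delta)$. So for small $\delta$ Theorem \ref{teoupper} applies with $T=(\pi-\varphi)/(2\delta)$. If $\sigma=0$, then $a\theta/\delta$ is constant, and Theorem \ref{teolower} applies for small $\delta$.
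\end{proof}

Every nonzero element of a complex simple Lie algebra belongs to a generating pair (Ionescu \cite{I}). Applied to the complexification, this shows that $(A,B_0)$ satisfies the rank condition for an open dense set of $A$. So for each $B_0$ as above with $\sigma=0$, both bounds hold for a nonempty open set of drifts.

\begin{ex}\label{exa}
Let $n=2$, $\delta=\sqrt2/1000$ and
\[
A=\begin{pmatrix}0&1+j\\1+j&0\end{pmatrix},\qquad B=\begin{pmatrix}1+i(1+\delta)&0\\0&-1+i\end{pmatrix}.
\]
On the planes $\CC E_{12}$, $\CC jE_{12}$, $\CC E_{21}$ and $\CC jE_{21}$, the map $\mathrm{ad}(B)$ has the eight distinct nonreal eigenvalues $\pm2\pm i\delta$ and $\pm2\pm i\beta$. The matrix $A$ has a nonzero component in each plane. So the algebra generated by $A$ and $B$ contains all four planes, and therefore equals $\mathfrak{sl}(2,\HH)$. Also $b_1/b_2$ is irrational and $\mu=1$. Thus all the hypotheses of \cite[Theorem 4.1]{RSS} hold, and the system is controllable. In Theorem \ref{teolower} we have $a=2$, $\varphi=0$, $\theta=0.06$ and $\ell>2136.5$. Hence $\rho(A,B)>10^{927}$.
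\end{ex}

\begin{rem}
Theorem \ref{teolower} allows $p_2=q_2=0$, and $g_*\in\mathrm{Sl}(n,\CC)$. It therefore gives the same bounds on amplitude and energy for systems on $\mathrm{Sl}(n,\CC)$.
\end{rem}

\section{The rate of genericity}

Let $\vol$ denote Lebesgue measure, and let $\mathcal U_R$ be the set of pairs $(A,B)\in\sll^2$ with $\|A\|,\|B\|\le1$ and $\rho(A,B)>R$.

\begin{teo}\label{teovol}
For each $n\ge2$ there are $c,C>0$ such that
\[
\frac c{\log R}\le\vol\mathcal U_R\le\frac C{\log R}\qquad\text{for all }R\ge2 .
\]
\end{teo}

We prove the lower bound first. Let $\mathfrak h$ be the Cartan subalgebra of complex diagonal matrices in $\mathfrak g=\sll$.

\begin{proof}[Proof of the lower bound]
Put $A_0=(E_{1n}+E_{n1})/2$ and
\[
B_0=\diag\Big\{\frac{1+i}4,\ ib_2,\dots,ib_{n-1},\ \frac{-1+i}4\Big\},
\]
with distinct $b_r\in(0,1/2)$. The $2n$ complex eigenvalues of $B_0$ are distinct. So its centralizer is $\mathfrak h$, and $\mathfrak g=\mathfrak h\oplus[B_0,\mathfrak g]$. It follows that the map
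\[
\mathfrak g\times\mathfrak h\times[B_0,\mathfrak g]\to\mathfrak g^2,\qquad(A,B,X)\mapsto(e^XAe^{-X},e^XBe^{-X})
\]
has invertible differential at $(A_0,B_0,0)$. Take linear coordinates on its domain, one of which is $\delta=b_1-b_n$. On a small box around $(A_0,B_0,0)$, the map is injective, has Jacobian bounded below, and takes values in the product of the unit balls.

At $(A_0,B_0)$ we have $A^\circ=0$ and $\varphi=\sigma=\delta=0$. So if the box is small enough, Theorem \ref{teolower} applies at all its points with $\delta>0$. It gives $\log\rho\ge c_1/\delta-c_2$ with fixed $c_1,c_2>0$. The slab $0<\delta<c_1/(c_2+\log R)$ of the box is therefore mapped into $\mathcal U_R$, and its image has volume at least $c/\log R$.
\end{proof}

For the upper bound we have to estimate the quantities in Theorem \ref{teoupper} for a typical pair. Write the eigenvalues of $B$ as $a_r\pm ib_r$, with $a_1\ge\dots\ge a_n$ and $b_r\ge0$.

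\begin{lema}\label{lemdensity}
The image of Lebesgue measure on $\{\|B\|\le1\}$ under $B\mapsto((a_r),(b_r))$ has bounded support and bounded density in $\{\sum a_r=0\}\times\RR^n$.
\end{lema}

\begin{proof}
The eigenvalues have modulus at most $1$. For a Gaussian $n\times n$ quaternionic matrix, the joint density of the eigenvalues is a polynomial times a Gaussian (Ginibre \cite{G}), so it is bounded. On the set of matrices $B+t1$ with $B\in\mathfrak g$, $\|B\|\le1$ and $t\in[0,1]$, Lebesgue measure is at most a constant times the Gaussian measure. Adding $t1$ shifts every $a_r$ by $t$. Integrating over $t$ gives the claim.
\end{proof}

In particular, for almost every $B$ in the unit ball the $a_r$ are distinct and
\[
\omega=\min\{b_r,\ |b_r-b_s|:r\ne s\}\in(0,1].
\]
For such $B$, choose $P$ with columns of length one so that $P^{-1}BP$ has the form (\ref{formB}). Put $\hat A=P^{-1}AP$, and compute $p$, $q$, $\mu$ and $N$ from the pair $(\hat A,P^{-1}BP)$. The columns of $P$ are unique up to unit complex factors, which do not affect $\mu$ or $N$.

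\begin{lema}\label{lemcond}
For such $B$ we have $\|\hat A\|\le C\omega^{-2n}\|A\|$, and
\[
\vol\{A:\|A\|\le1,\ \mu<\varepsilon\}\le C\varepsilon^2\qquad(\varepsilon>0).
\]
\end{lema}

\begin{proof}
Let $v_r$ be the columns of $P$ and $\xi_r$ the rows of $P^{-1}$. The projection $v_r\xi_r$ has norm $|\xi_r|\ge1$. It is the sum of two spectral projections of $B$ on $\CC^{2n}$. The eigenvalues are at least $\omega$ apart, so by Lagrange interpolation each of these has norm at most $(2/\omega)^{2n-1}$. Since $\|P\|\le\sqrt n$, the first claim follows.

With respect to the Frobenius inner product, the adjoint of $A\mapsto p=\xi_1Av_n$ is $z\mapsto\xi_1^*zv_n^*$. It multiplies lengths by $|\xi_1|$, and its image lies in $\mathfrak g$ because $\xi_1v_n=0$. So $A\mapsto p/|\xi_1|$ is an orthogonal projection of $\mathfrak g$ onto a copy of $\HH$. As $|\xi_1|\ge1$, each of the conditions $|p_1|<\varepsilon$ and $|p_2|<\varepsilon$ confines two orthonormal coordinates of $A$ to a disc of radius $\varepsilon$. The same holds for $q$, and the second claim follows.
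\end{proof}

\begin{proof}[Proof of the upper bound]
Theorem \ref{teoupper} applies, after conjugation, to almost every pair with $\|A\|,\|B\|\le1$. We have $\gamma\le a\le2$ and $\omega\le|\delta|<\beta\le2$. Also
\[
|\sin(\pi\delta/\beta)|\ge2\min\{|\delta|/\beta,\ 1-|\delta|/\beta\}\ge\omega .
\]
Lemma \ref{lemcond} then gives $N\le C\omega^{-2n-1}/\mu$. The function $T\mapsto e^{2i\delta T}$ runs through the unit circle in time $\pi/|\delta|$. So there is an admissible $T\le\pi/\beta+(K/\gamma)\log N+\pi/|\delta|$. Using $\log(1/a)\le1/\gamma$, we obtain
\begin{equation}\label{three}
\log\rho\le C\Big(\frac1\omega+\frac1\gamma\log\frac2\omega+\frac1\gamma\log^+\frac1\mu\Big).
\end{equation}

It remains to show that, for each $t>0$, each of the three terms exceeds $t$ on a set of volume at most $C/t$. By Lemma \ref{lemdensity} we may integrate with respect to Lebesgue measure over a bounded product set in the variables $(a_r)$ and $(b_r)$. The number $\gamma=\min\{a_1-a_2,a_{n-1}-a_n\}$ depends only on $(a_r)$, and $\omega$ depends only on $(b_r)$. The sets $\{\gamma<\varepsilon\}$ and $\{\omega<\varepsilon\}$ lie in finite unions of slabs and have measure at most $C\varepsilon$. This settles the first term.

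The second term exceeds $t$ when $\gamma<t^{-1}\log(2/\omega)$. This has measure at most $C/t$, since $\log(2/\omega)$ is integrable in $(b_r)$.

The third term exceeds $t$ when $\mu<e^{-\gamma t}$. For fixed $B$, Lemma \ref{lemcond} bounds the volume of these $A$ by $Ce^{-2\gamma t}$. The integral of this bound over $B$ is at most $C/t$.

Taking $t$ to be a small constant multiple of $\log R$, we conclude from (\ref{three}) that $\vol\mathcal U_R\le C/\log R$.
\end{proof}

\end{document}
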